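# A Zero–One Law for Spurious Valleys in One-hidden-layer Networks with Locally Lipschitz Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Venturi, Bandeira and Bruna proved that overparametrisation removes the spurious valleys of one-hidden-layer networks with polynomial activation. For other activations, one may still hope that on any fixed data distribution the valleys become shallow as the width grows.

We show that, for the square loss and networks with biases, this fails for every locally Lipschitz non-polynomial activation. For each such activation we construct one distribution, with inputs in $[-1,1]^9$ and labels $\pm1$, that has a spurious valley at infinitely many widths. The floor of the valley lies near any prescribed level in $(0,1)$, and leaving it requires raising the loss almost to $1$, the loss of the zero network. No path ever needs to climb higher. The worst-case limit superior of the loss barrier is therefore $0$ for polynomials and $1$ for all other locally Lipschitz activations.

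The same valleys occur at every large width $p$ for suitable samples of $O(p)$ points. For non-polynomial activations that are only continuous, we prove that valleys exist at every width, for a suitable target, under any input density in dimension at least two that is bounded below on a ball and makes the hidden units square integrable.

## 1 Introduction

Neural networks are trained by local search on a non-convex loss, and wide networks are often easier to train than narrow ones. One proposed explanation is geometric: additional hidden units open passages between regions of parameter space that were separated by high loss.

Venturi, Bandeira and Bruna (2019), cited below as VBB, related this idea to the *intrinsic dimension* of a network, the dimension of the space spanned by all possible hidden units. When it is finite and the width is at least as large, every parameter is joined to a global minimum by a non-increasing path. This covers polynomial activations, and samples with at most as many points as there are units. For non-negative non-polynomial activations, VBB constructed distributions with spurious valleys. Those distributions depend on the width, and their barriers are made large by rescaling the labels.

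This leaves room for an approximate form of the positive result. With the distribution fixed, the barriers might tend to zero with the width, at least for well-chosen activations. VBB's analysis of random initialization points in this direction. We prove that, among locally Lipschitz activations, no such extension exists beyond polynomials.

**Summary of contributions.** All results concern the square loss and networks with biases.

- For every continuous non-polynomial activation and every width, some target produces a spurious valley. The input can have any density in dimension $n\ge2$ that is bounded below on a ball and makes the units square integrable (Theorem 6).
- For every locally Lipschitz non-polynomial activation, one bounded distribution in dimension $9$ has valleys of almost maximal depth at infinitely many widths (Theorem 7). This is our main result. It gives a zero–one law for the worst-case barrier (Corollary 8).
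- For the same activations, such valleys occur at every large width $p$ on some samples of size $O(p)$ (Theorem 9). So VBB's condition $p\ge N$ for $N$ data points is optimal up to a constant factor, even if one only asks for shallower valleys.

**Related works.** Freeman and Bruna (2017) proved that barriers vanish with the width for regularized ReLU networks, and Baturin (2026) gives rates for a constrained model. Kuditipudi et al. (2019) connect solutions that are stable under dropout. They also give, for each width, a ReLU data set with disconnected global minima.

Spurious local minima are known for many activations (Ding et al., 2019; Christof, 2021; Christof and Kowalczyk, 2022). Zimmermann et al. (2026) exhibit a fixed ReLU teacher with Gaussian inputs that has spurious local minima at every width $p\ge3$. A local minimum, however, gives no lower bound on the barrier around it.

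We borrow four tools. Ridge functions are separated by directional derivatives, as in Diaconis and Shahshahani (1984). We use Pexider's functional equation (Aczél, 1966). Theorem 6 adds to the target a residual orthogonal to the local variations of the network, as in Christof (2021). Finally, networks with diverging weights can converge to derivatives of units, a fact used by Petersen et al. (2021) to study non-closedness.

**Structure of the paper.** Section 2 defines barriers and treats the symmetries of an activation. Section 3 gives the existence result for continuous activations, and Section 4 the main theorem and its consequences. Section 5 lists open questions. Proofs are in the appendices.

### 1.1 Notation

We write $\mathrm{Aff}$ for the space of affine functions on $\mathbb R^n$ and $e_1,\dots,e_n$ for the standard basis. The derivative along a vector $e$ is $\partial_e$, and $\partial_k=\partial_{e_k}$. The total mass of a measure $\nu$ is $|\nu|$. For continuous $\sigma$, the derivative $\sigma'$ is a distribution. For locally Lipschitz $\sigma$ it agrees with the pointwise derivative, which exists almost everywhere.

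## 2 Preliminaries

### 2.1 Problem setup

For a continuous activation $\sigma$, a network of width $p$ and its loss are
$$
\Phi_\theta(x)=\beta+\sum_{i=1}^p u_i\,\sigma(\ell_i(x)),\qquad L(\theta)=\mathbb E\,|\Phi_\theta(X)-Y|^2,
$$
where $\theta=(\beta,(u_i,\ell_i)_{i\le p})\in\Theta_p=\mathbb R\times(\mathbb R\times\mathrm{Aff})^p$. VBB obtain hidden biases by appending a constant input, and have $\beta=0$. Our results also hold with $\beta$ frozen at $0$, with one exception: in Section 4 we then have to exclude the pure exponentials $\sigma(z)=Ce^{kz}$.

**Definition 1.**

(a) A *spurious valley* is a path component of a set $\{L\le\lambda\}$ that contains no global minimum.

(b) The *barrier* $\Delta_p$ is the infimum of the $\gamma\ge0$ with the following property. For all $\theta\in\Theta_p$ and $\lambda>\inf L$, some path from $\theta$ to $\{L<\lambda\}$ stays in $\{L\le L(\theta)+\gamma\}$.

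(c) Let $0<\alpha<1$ and $0<\varepsilon<\frac12\min(\alpha,1-\alpha)$. The loss has an *$(\alpha,\varepsilon)$-valley* if $\inf L<\varepsilon$ and there is a $\theta$ with $L(\theta)<\alpha+\varepsilon$ such that $L>\alpha-\varepsilon$ on the path component of $\theta$ in $\{L\le1-\varepsilon\}$.

An $(\alpha,\varepsilon)$-valley is spurious, and it forces $\Delta_p\ge1-\alpha-2\varepsilon$. The upper bounds that we will match are the following.

**Lemma 2.** *Let $X$ and $Y$ be bounded. Then $\Delta_p\le\mathbb EY^2$. If $\sigma$ is a polynomial of degree $k$, then $\Delta_p=0$ for $p\ge\binom{n+k}{k}$.*

### 2.2 Symmetries of an activation

Some activations allow a unit to move while its output changes only by a polynomial. A valley must enclose these motions. In this subsection $\sigma$ is continuous and not a polynomial.

For an open interval $I$, let
$$
\mathcal V(I)=\{(a,b,c)\in\mathbb R^3:\ a\sigma+(bz+c)\sigma'\text{ is a polynomial on }I\},\qquad \mathcal V=\mathcal V(\mathbb R).
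$$

**Lemma 3.** *There is a bounded open interval $I_0$ with $\mathcal V(I)=\mathcal V$ for all $I\supseteq I_0$. Either $\mathcal V=\{0\}$, or $\mathcal V=\mathbb R\,(1,b,c)$ with $(b,c)\neq0$. In the second case, let $P_\sigma=\sigma+(bz+c)\sigma'$ and let $\chi_t$ be the affine flow of $\dot z=bz+c$. Then*
$$
e^t\sigma(\chi_t z)-\sigma(z)=\int_0^t e^sP_\sigma(\chi_sz)\,ds. \tag{1}
$$

For example, the ReLU has $\mathcal V=\mathbb R(1,-1,0)$ and $P_\sigma=0$. Since $(1,0,0)\notin\mathcal V$, the function $\sigma$ is not a polynomial on $I_0$.

Put $d=\deg P_\sigma$ if $\mathcal V\ne\{0\}$ and $P_\sigma\ne0$, and $d=0$ otherwise. Let $\mathcal P$ be the space of polynomials of degree at most $d$ on $\mathbb R^n$.

The first-order variations of a network are the expressions
$$
J_v=\sum_i\big[a_i\,\sigma(\ell_i)+h_i\,\sigma'(\ell_i)\big],\qquad v=(a_i,h_i)_i,\quad a_i\in\mathbb R,\ h_i\in\mathrm{Aff}.
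$$

**Lemma 4.** *Let the $\ell_i$ have non-zero, pairwise non-parallel gradients, and suppose that $J_v$ is a polynomial on an open convex set $O$. If $\sigma$ is not a polynomial on $\ell_i(O)$, then $h_i=b_i\ell_i+c_i$ with $(a_i,b_i,c_i)\in\mathcal V(\ell_i(O))$.*

Let $\theta^0$ have $\beta=0$ and non-constant $\ell_i^0$. If $\mathcal V=\{0\}$, put $N_i=\mathrm{Aff}$. Otherwise let $N_i$ be any linear hyperplane of $\mathrm{Aff}$ that does not contain $b\ell_i^0+c$. We call
$$
\Sigma=\{\theta:\ \beta=0,\ \ell_i\in\ell_i^0+N_i\text{ for all }i\}
$$
a *slice* through $\theta^0$. The *reduced loss* is
$$
\bar L(\theta)=\inf_{P\in\mathcal P}\mathbb E\,|\Phi_\theta(X)+P(X)-Y|^2.
$$

**Lemma 5.** *Let $K$ be a compact subset of a slice, on which all $u_i$ are non-zero and all $\ell_i$ are non-constant. Let $\partial K$ be its boundary in the slice. Suppose that $\vartheta\in K$, that $L(\vartheta)\le\lambda$, and that $\bar L>\lambda$ on $\partial K$. Then every $\theta$ in the path component of $\vartheta$ in $\{L\le\lambda\}\subseteq\Theta_p$ satisfies $L(\theta)\ge\bar L(\vartheta')$ for some $\vartheta'\in K$.*

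## 3 Continuous activations and presence of spurious valleys

We first show that the existence of valleys requires neither a sign condition on the activation nor a specially built input distribution.

**Theorem 6.** *Let $\sigma$ be continuous and not a polynomial, and let $n\ge2$. Suppose that $X$ has a density that is bounded below by a positive constant on some ball, and that $\sigma(\ell(X))$ is square integrable for every $\ell\in\mathrm{Aff}$. Then for every $p\ge1$ there is a square-integrable target $Y=f(X)$ for which $L$ has a spurious valley. On this valley $L$ is bounded away from $\inf L$.*

**Sketch of the proof.** Integrals of a network against smooth test functions depend smoothly on the parameters, even if $\sigma$ is nowhere differentiable. By Lemma 4, they show that the squared distance to a suitable network grows at least quadratically along a slice. We add to the target a large residual that nearby networks detect only at third order, but that one distant unit can exploit.

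**Comparison with previous works.** Theorem 13 of VBB assumes $\sigma\ge0$ and chooses the inputs as well as the target. Theorem 6 covers, for instance, $\tanh$, $\sin$, GELU and the leaky ReLU under Gaussian or uniform inputs. It gives no control on the depth of the valley, which is the subject of the next section.

## 4 Lipschitz activations and valleys of maximal depth

In this section $\alpha$ and $\varepsilon$ are as in Definition 1(c).

**Theorem 7.** *Let $\sigma$ be locally Lipschitz and not a polynomial. There are a random vector $X\in[-1,1]^9$ and a label $Y\in\{-1,1\}$, determined by the last coordinate of $X$, such that $L$ has an $(\alpha,\varepsilon)$-valley for infinitely many widths $p$.*

**Sketch of the proof.** We arrange the data in *needles*. These are short collinear sequences of points whose alternating labels are almost orthogonal to polynomials of low degree. We then build a wide network $F$ that vanishes on all needles and whose units are constant along them. Its first-order variations are affine along each needle, so they cannot fit the labels.

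The main step is to make $F$ *rigid*: up to rescaling and the symmetries of Section 2.2, no first-order variation vanishes on the zero set of $F$. Finitely many zeros witness this, and we add them to the data with very small mass.

Next we move a fraction $1-\alpha$ of the data by $O(\delta)$, so that $F/\delta$ reproduces their labels. As $\delta\to0$, the added points prevent the network from changing shape. It can then only shrink towards zero, which raises the loss almost to $1$.

Moving the points bends the needles. We therefore apply the construction to slightly tilted needles, and move the points along the original ones. The original needles survive, and the step can be repeated at larger and larger widths.

**Corollary 8 (Zero–one law).** *Let $\sigma$ be locally Lipschitz and $n\ge9$. Taking the supremum over all distributions with $X\in[-1,1]^n$ and $|Y|\le1$,*
$$
\sup_{(X,Y)}\ \limsup_{p\to\infty}\Delta_p=\begin{cases}0&\text{if $\sigma$ is a polynomial,}\\ 1&\text{otherwise.}\end{cases}
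$$

The upper bounds are Lemma 2. For the lower bound, pad the inputs of Theorem 7 with zeros and let $\alpha$ and $\varepsilon$ tend to $0$.

A single step of the construction gives a statement about finite samples.

**Theorem 9 (ERM).** *Let $\sigma$ be locally Lipschitz and not a polynomial. There are $p_0$ and $C$, depending only on $\sigma$ and $\varepsilon$, with the following property. For all $p\ge p_0$ and $N\ge Cp$, there are labels in $\{-1,1\}^N$ and a non-empty open set of inputs in $(\mathbb R^9)^N$ for which the empirical loss at width $p$ has an $(\alpha,\varepsilon)$-valley.*

**Discussion and comparison with previous works.** The learning problem in Theorem 7 is easy to represent. A fixed network $f^*$ in one variable approximates $Y$ uniformly, to any accuracy $\varepsilon'$. Replacing $Y$ by $f^*(X)$ changes $\sqrt L$ by at most $\varepsilon'$. Applying the theorem with $\varepsilon/2$ and taking $\varepsilon'$ small, we obtain $(\alpha,\varepsilon)$-valleys at infinitely many widths for labels produced exactly by a fixed teacher.

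For positively homogeneous activations, Theorem 16 of VBB gives a descent path to low loss from most random hidden layers. Theorem 7 shows that "most" cannot be replaced by "all". It also shows that the regularization in Freeman and Bruna (2017) cannot simply be dropped. Our valleys lie at large output weights, and we make no claim that random initialization reaches them.

## 5 Future directions

The widths in Theorem 7 form a sparse sequence. We do not prove that one distribution can serve all large widths, and Theorem 9 reaches every large width only by changing the data. The dimension $9$ comes from the four planar blocks in the rigidity argument and may not be optimal.

The proof of Theorem 7 differentiates $\sigma$ at data points. It leaves open whether the zero–one law holds for all continuous activations, and whether it holds for pure exponentials without an output bias. Deeper networks would need another idea, since their first layers can move the points that enforce rigidity.

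## Appendix A. Proofs of Section 4

Here $\sigma$ is locally Lipschitz and not a polynomial, and $n=9$. We write $x=(\xi_1,\xi_2,\xi_3,\xi_4,x_9)$, with four *blocks* $\xi_j\in\mathbb R^2$.

If $\sigma(z)=Ce^{kz}$, we replace $\sigma$ by $\sigma+1$. This only reparametrises $\beta$, and it is our only use of the output bias. We may thus assume that
$$
\text{if }\mathcal V=\mathbb R(1,0,c),\text{ then }P_\sigma\ne0. \tag{2}
$$

### A.1 Rigid networks with prescribed zeros

**Proposition 10.** *Let $Q\subset\mathbb R^2$ be an open square. Let $Z\subset Q$ be a finite set containing an axis-parallel $(d+2)\times(d+2)$ grid, and let $p\ge16|Z|+8$. There is a network $F=\sum_{i=1}^pu_i\sigma(\ell_i)$, with all $u_i\ne0$ and all $\ell_i$ non-constant and independent of $x_9$, such that the set*
$$
\mathcal Z=\{x\in Q^4\times\mathbb R:\ F(x)=0\text{ and $\sigma$ is differentiable at every }\ell_i(x)\}
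$$
*has the following properties.*

*(i) $Z^4\times\mathbb R\subseteq\mathcal Z$, and $\partial_1F\ne0$ at every point of $Z^4\times\mathbb R$.*

*(ii) Fix a slice through $F$ and let $E=\{(a_i,h_i)_i:\ a_1=0,\ h_i\in N_i\}$. If $v\in E$, $P\in\mathcal P$ and $J_v+P=0$ on $\mathcal Z$, then $v=0$ and $P=0$.*

*Proof.* **Step 1: construction.** Let $\mathcal A$ be the open set of affine functions $\ell$ on $\mathbb R^2$ with $\ell(Q)\supset\overline{I_0}$. For almost every $\ell\in\mathcal A$ the vector
$$
\omega(\ell)=\Big(\big(\sigma(\ell(z))\big)_{z\in Z},\ \big(\partial_1\ell\cdot\sigma'(\ell(z))\big)_{z\in Z},\ (\partial_1\ell)^d\Big)\in\mathbb R^{2|Z|+1}
$$
is defined, with the convention $0^0=1$.

We claim that no non-trivial linear combination of its components vanishes almost everywhere on $\mathcal A$. There is a real number $s_0$ in no neighbourhood of which $\sigma$ is a polynomial. Given $z\in Z$, a steep $\ell$ with $\ell(z)=s_0$ belongs to $\mathcal A$. Apply Lemma 4 on a small ball around this $\ell$, with $\ell\in\mathbb R^3$ as the variable. The forms $\ell\mapsto\ell(z')$, $z'\in Z$, are pairwise non-parallel, and $\partial_1\ell$ is not a function of $\ell(z)$. So the coefficient of $\partial_1\ell\cdot\sigma'(\ell(z))$ vanishes, and then so does that of $\sigma(\ell(z))$. As $z$ is arbitrary, the last coefficient vanishes too.

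Partition $\{1,\dots,p\}$ into sets $B_1,\dots,B_4$ of size at least $4|Z|+2$. By the claim, for each $j$ we can successively choose $\ell_i\in\mathcal A$, $i\in B_j$, with pairwise non-parallel gradients, so that all $\omega(\ell_i)$ are defined and they include two disjoint bases of $\mathbb R^{2|Z|+1}$. Put
$$
\Gamma_j=\sum_{i\in B_j}u_i\sigma(\ell_i),\qquad F(x)=\sum_{j=1}^4\Gamma_j(\xi_j).
$$
For $i\in B_j$ we also regard $\ell_i$ as a function on $\mathbb R^9$ through the block $\xi_j$.

Let $T_j$ be the space of $(u_i)_{i\in B_j}$ for which $\Gamma_j=0$ on $Z$. It has dimension at least two. The function $\max_{\overline Q}\Gamma_j+\min_{\overline Q}\Gamma_j$ is odd and continuous on the unit sphere of $T_j$, so it has a zero. At this zero $\Gamma_j\not\equiv0$ on $Q$, by Lemma 4. After rescaling, $\Gamma_j$ has maximum $1$ and minimum $-1$ on $\overline Q$.

None of the linear functionals
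$$
u_i,\qquad \partial_1\Gamma_1(z)\ \ (z\in Z),\qquad \sum_{i=1}^pu_i(\partial_1\ell_i)^d \tag{3}
$$
vanishes identically on $T_1\times\dots\times T_4$. For $u_i$, this holds because $\omega(\ell_i)$ is a combination of the other vectors in its block. For the others, it holds because the vectors of the first block span $\mathbb R^{2|Z|+1}$.

A small perturbation within $T_1\times\dots\times T_4$ therefore makes all the numbers (3) non-zero. We take it small enough that, on $Q$, each $\Gamma_j$ satisfies $|\Gamma_j|<1.1$ and takes values above $0.9$ and below $-0.9$. This proves (i).

**Step 2: a functional equation.** Let $U_j\supseteq Z$ be the set of $\xi\in Q$ such that $\sigma$ is differentiable at $\ell_i(\xi)$ for all $i\in B_j$. It is a Borel set of full measure.

*Claim.* Let $j$ range over three or four of the blocks. Let $\varphi_j$ be bounded Borel functions on $U_j$, and let $R$ be a polynomial of degree at most $d+1$ in these blocks. Suppose that
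$$
\sum_j\varphi_j(\xi_j)+R=0\qquad\text{whenever }\xi_j\in U_j\text{ and }\sum_j\Gamma_j(\xi_j)=0 .
$$
Then $R=\sum_jR_j(\xi_j)$ for polynomials $R_j$, and $\varphi_j+R_j=\gamma\Gamma_j$ on $U_j$ for a constant $\gamma$ independent of $j$.

To prove this, fix $z_0\in Z$. When all blocks lie in $Z$, the polynomial $R$ agrees with a sum of functions of one block each. Hence
$$
R-R(z_0,\dots,z_0)-\sum_j\big[R(z_0,\dots,\xi_j,\dots,z_0)-R(z_0,\dots,z_0)\big]
$$
vanishes on a grid with $d+2$ values per coordinate, and so vanishes identically. Thus $R=\sum_jR_j$. Absorb $R_j$ into $\varphi_j$, distributing the constants so that $\varphi_j(z_0)=0$. The case of four blocks reduces to that of three by setting each block in turn equal to $z_0$. So consider blocks $1,2,3$.

The set $\Gamma_j(U_j)$ contains almost all of $(-0.9,0.9)$. Indeed, choose a segment in $Q$ on which $\Gamma_j$ covers this interval and no $\ell_i$, $i\in B_j$, is constant. Almost every point of the segment lies in $U_j$, and a Lipschitz function of one variable maps null sets to null sets.

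Consequently, for every $s_1\in\Gamma_1(U_1)$, almost every $s_2$ near $-s_1/2$ satisfies
$$
s_2\in\Gamma_2(U_2),\qquad -s_1-s_2\in\Gamma_3(U_3). \tag{4}
$$
It follows that $\varphi_1=g_1\circ\Gamma_1$ for some function $g_1$, and likewise for the other blocks. Each $g_j$ is bounded. It is Lebesgue measurable, because its preimages of Borel sets are continuous images of Borel sets. Moreover
$$
g_1(s_1)+g_2(s_2)+g_3(-s_1-s_2)=0
$$
almost everywhere on $\{|s_1|,|s_2|,|s_1+s_2|<0.9\}$.

Taking the mixed distributional derivative gives $g_3''=0$ on $(-0.9,0.9)$, and the same holds for $g_1$ and $g_2$ by symmetry. So $g_j(s)=\gamma s+k_j$ almost everywhere on this interval, with a common slope and $\sum_jk_j=0$. By (4) and its analogues, this formula holds at every point of $\Gamma_j(U_j)$. Finally $k_j=\varphi_j(z_0)=0$. This proves the Claim.

**Step 3: dependence across blocks.** Suppose that $H=J_v+P$ vanishes on $\mathcal Z$.

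Let $x_k$ be a coordinate of block $j_0$. Give this block two values in $Z$ that differ only in $x_k$, and put $x_9=0$. Let the other blocks vary in the sets $U_j$ subject to $\sum_{j\ne j_0}\Gamma_j(\xi_j)=0$. Subtracting the two equations $H=0$ and dividing by the increment gives
$$
\sum_{j\ne j_0}\ \sum_{i\in B_j}(\partial_kh_i)\,\sigma'(\ell_i(\xi_j))+R=0 .
$$
Here $R$ is a polynomial of degree at most $d+1$, because the terms of $J_v$ with $i\in B_{j_0}$ are affine in the other blocks. The Claim and Lemma 4 give a constant $\gamma_k$ such that
$$
(-\gamma_ku_i,\ 0,\ \partial_kh_i)\in\mathcal V\qquad\text{for all }i\notin B_{j_0}. \tag{5}
$$

For $k=9$, fix any one block in $Z$ and compare $x_9=0$ with $x_9=1$. This gives (5) for each choice of $j_0$. The constant $\gamma_9$ does not depend on this choice, since $(1,0,0)\notin\mathcal V$. So for $k=9$, (5) holds for every $i$.

There are two cases.

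- If $\mathcal V$ is not of the form $\mathbb R(1,0,c)$, every vector in (5) is zero. Put $\tilde h_i=h_i$ and $\tilde P=P$.
- If $\mathcal V=\mathbb R(1,0,c)$, then (5) says that $\partial_kh_i=-c\gamma_ku_i$. Put $\tau(x)=\sum_k\gamma_kx_k$ and
$$
\tilde h_i=h_i+cu_i\tau,\qquad \tilde P=P-\tau\sum_iu_iP_\sigma(\ell_i).
$$
Since $\sigma=P_\sigma-c\sigma'$, this replaces $H$ by $H-\tau F$.

In both cases $\tilde h_i$ depends only on the block of $\ell_i$, the degree of $\tilde P$ is at most $d+1$, and
$$
\sum_i\big[a_i\sigma(\ell_i)+\tilde h_i\sigma'(\ell_i)\big]+\tilde P=0\quad\text{on }\mathcal Z. \tag{6}
$$

**Step 4: conclusion.** By (6), $\partial_9\tilde P$ vanishes on $Z^4\times\mathbb R$, hence everywhere. Apply the Claim with four blocks to (6), and then Lemma 4. For some $\gamma$ we get
$$
\tilde h_i=b_i\ell_i+c_i,\qquad (a_i-\gamma u_i,\ b_i,\ c_i)\in\mathcal V, \tag{7}
$$
and, almost everywhere on $Q^4$,
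$$
\tilde P=-\sum_i\big[(a_i-\gamma u_i)\sigma(\ell_i)+\tilde h_i\sigma'(\ell_i)\big].
$$
By (7), each bracket is zero or a multiple of $P_\sigma(\ell_i)$. So $\deg\tilde P\le d$.

In the second case of Step 3, the polynomial $\sum_iu_iP_\sigma(\ell_i)$ has a non-zero coefficient of $x_1^d$, by (2) and (3). Its product with the linear form $\tau$ equals $P-\tilde P$, which has degree at most $d$. This forces $\tau=0$.

So in both cases $\tilde h_i=h_i\in N_i$. By the choice of $N_i$, (7) now gives $h_i=0$ and $a_i=\gamma u_i$. Since $a_1=0$, we get $\gamma=0$ and $v=0$. Then $P$ vanishes on $Z^4\times\mathbb R$, and so $P=0$. ∎

### A.2 From a rigid network to a valley

Put $\eta=\varepsilon/4$ and $D=\max(d,1)$. For $0\le k\le D+1$ let
$$
y_k=\frac{k}{D+2},\qquad \pi_k=2^{-D-1}\binom{D+1}{k}.
$$
Every polynomial $q$ of degree at most $D$ satisfies $\sum_k\pi_k(-1)^kq(y_k)=0$, and only $q=0$ vanishes at all the $y_k$. By compactness of the unit sphere of such polynomials, there are open intervals $W_k\ni y_k$, with disjoint closures in $(-1,1)$, such that
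$$
\Big|\sum_k\pi_k(-1)^kq(t_k)\Big|\le\eta\Big(\sum_k\pi_kq(t_k)^2\Big)^{1/2}\qquad(t_k\in W_k,\ \deg q\le D). \tag{8}
$$

Let $W=\bigcup_kW_k$. Fix a continuous $r:[-1,1]\to[-1,1]$ equal to $(-1)^k$ on $\overline{W_k}$. From now on $Y=r(X_9)$.

For continuous non-polynomial $\sigma$, the span of the functions $t\mapsto\sigma(wt+w')$ is dense in $C([-1,1])$ (Leshno et al., 1993). Hence there is a $p_*$ such that $\inf L<\varepsilon$ for all $p\ge p_*$ and all input laws on $[-1,1]^9$.

A *needle* is a positive multiple of a measure $\sum_k\pi_k\delta_{(\zeta,t_k)}$, with $\zeta\in(-1,1)^8$ and *heights* $t_k\in W_k$. A finitely supported probability measure on $(-1,1)^8\times W$ is *admissible* if it comes with a decomposition $\nu=\nu_1+\nu_0+\nu_*$ into non-negative measures, where $\nu_1$ and $\nu_0$ are sums of needles and
$$
\big||\nu_0|-\alpha\big|<\eta,\qquad|\nu_*|<\eta^2 .
$$

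An input law on $[-1,1]^9$ has a *trap* at width $p$ if two conditions hold. First, no non-zero element of $\mathcal P$ vanishes on its support. Second, there are a compact set $K$ as in Lemma 5 and a point $\vartheta\in K$ with
$$
L(\vartheta)<\alpha+\varepsilon,\qquad \bar L>\alpha-\varepsilon\ \text{ on }K,\qquad\bar L>1-\varepsilon\ \text{ on }\partial K. \tag{9}
$$
By Lemma 5, a trap at width $p\ge p_*$ gives an $(\alpha,\varepsilon)$-valley.

Having a trap at width $p$ is an open condition for weak convergence of laws on the cube. Indeed, the Gram matrix of $\mathcal P$ remains invertible near the given law. So $L$ and $\bar L$ are jointly continuous there in the law and the parameter, and $K$ is compact.

Now take $F$ from Proposition 10, with $Q\subseteq(-1,1)^2$. The set $\mathcal Z$ is a union of lines parallel to $e_9$, and on each of them $J_v+P$ is a polynomial of degree at most $D$. By (ii) and linear algebra, there is a set
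$$
S\subset\mathcal Z\cap\{x_9\in W\},\qquad |S|\le11p+\dim\mathcal P,
$$
such that $(v,P)\mapsto(J_v+P)|_S$ is injective on $E\times\mathcal P$.

**Lemma 11.** *Let $\nu$ be admissible, with $S\subseteq\operatorname{supp}\nu\subset\mathcal Z$. Let $e$ be a vector with $\partial_eF\ne0$ on $\operatorname{supp}\nu_1$. Move each atom $x$ of $\nu_1$ to $x+\delta\,r(x_9)\,e/\partial_eF(x)$, and leave $\nu_0$ and $\nu_*$ unchanged. For all small $\delta>0$, the resulting law has a trap at width $p$.*

*Proof.* We treat the atoms of $\nu_1$, $\nu_0$ and $\nu_*$ as distinct even if their positions coincide, and write $\|\cdot\|$ for the corresponding $L^2$ norm. Let $G$ equal $Y$ on the atoms of $\nu_1$ and $0$ on the others. Let $x_\delta$ be the new position of $x$. For small $\delta$ the labels do not change.

For $t>0$ and $v=(a_i,h_i)_i\in E$, let $\vartheta_\delta(t,v)$ have $\beta=0$ and units
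$$
\Big(\frac{tu_i}{\delta}+a_i,\ \ \ell_i+\frac{\delta h_i}{tu_i}\Big).
$$
Since $a_1=0$, this is a homeomorphism from $(0,\infty)\times E$ onto an open subset of the slice.

At each atom, $F(x)=0$ and $\sigma$ is differentiable at every $\ell_i(x)$. A first-order expansion gives
$$
\Phi_{\vartheta_\delta(t,v)}(x_\delta)\longrightarrow tG(x)+J_v(x)\qquad(\delta\to0),
$$
uniformly on compact sets of $(t,v)$. Evaluation of $\mathcal P$ at the atoms is injective. Therefore, also uniformly on compact sets,
$$
\bar L(\vartheta_\delta(t,v))\longrightarrow\Lambda(t,v):=\min_{P\in\mathcal P}\|tG-Y+J_v+P\|^2 .
$$

Put $m=|\nu_1|$. Then $|1-m-\alpha|<2\eta$ and $\|tG-Y\|^2=1-m+m(t-1)^2$.

Let $0<t\le2$ and $H=J_v+P$. On each needle, $tG-Y$ is $Y$ times a constant of modulus at most one, and $H$ is a polynomial of degree at most $D$ in the height. By (8) and the Cauchy–Schwarz inequality,
$$
|\langle tG-Y,H\rangle|\le\big(\eta+|\nu_*|^{1/2}\big)\|H\|\le2\eta\|H\|.
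$$
Consequently
$$
\Lambda(t,v)\ge1-m+m(t-1)^2-4\eta^2 .
$$
Since $4\eta^2\le\eta$, we have $\Lambda\ge\alpha-3\eta$ for $0<t\le2$, and $\Lambda\ge1-3\eta$ for $t\in\{\eta,2\}$.

By the choice of $S$, there is a $c_0>0$ with $\|J_v+P\|\ge c_0|v|$ for all $v$ and $P$. Also $\|tG-Y\|\le1$ for $0<t\le2$. Thus $\Lambda\ge4$ for these $t$ when $|v|=3/c_0$.

Let $K$ be the image of $[\eta,2]\times\{|v|\le3/c_0\}$ under $\vartheta_\delta$, and let $\vartheta=\vartheta_\delta(1,0)$. Then $L(\vartheta)\to1-m<\alpha+2\eta$. For small $\delta$, the output weights are non-zero and the affine functions are non-constant on $K$, and (9) holds because $3\eta<\varepsilon$. ∎

### A.3 Proof of Theorem 7

**Step 1: adding one trap.** We show that every weak neighbourhood of an admissible measure $\mu$ contains admissible measures with traps at arbitrarily large widths.

Let $M$ be a large integer. Round the heights of each needle of $\mu$ to multiples of $1/M$. Then split each needle, with base $\zeta$, into $M^2$ needles of equal mass with bases
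$$
\zeta+jM^{-3}e_1,\qquad 1\le j\le M^2 .
$$
The resulting measure $\mu^M$ is admissible for large $M$, and converges to $\mu$.

Apply the shear $A(x)=x+M^{-2}x_9e_1$, which preserves labels. The atom of height $t_k$ in the $j$-th copy gets the first coordinate
$$
\zeta_1+(j+Mt_k)M^{-3}.
$$
Here $Mt_k$ is an integer of modulus less than $M$. For every integer $j'$ with $M<j'\le M^2-M$, the atoms with $j=j'-Mt_k$, $0\le k\le D+1$, therefore form a needle after shearing.

These new needles carry a fraction $1-2/M$ of the mass of the original needle. Assign them to the same part of the decomposition as the original, and put the remaining atoms in the starred part. For large $M$, this makes the image measure $A_\#\mu^M$ admissible. We can also ensure that it is supported in $Q^4\times W$, where $Q=(-\rho,\rho)^2$ and $\rho+M^{-2}<1$.

Fix such an $M$. Let $Z\subset Q$ consist of a grid and all blocks of all atoms of $A_\#\mu^M$. For any $p\ge16|Z|+8$, take $F$ and $S$ as above, and set
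$$
\nu=(1-s)\,A_\#\mu^M+s\,\mathrm{Unif}(S).
$$
For small $s>0$ this measure is admissible, with the new mass in the starred part.

Apply Lemma 11 with $e=Ae_9$. This is allowed because $\partial_eF=M^{-2}\partial_1F\ne0$ on $Z^4\times\mathbb R$. Let $\mu'$ be the image under $A^{-1}$ of the resulting law. A linear change of inputs that preserves $x_9$ preserves networks, slices, labels and $\mathcal P$. So $\mu'$ has a trap at width $p$.

In the original coordinates, the atoms were moved along $e_9$ only. Hence, for small $\delta$, the needles of $\mu^M$ are still needles in $\mu'$. The added points $A^{-1}S$ lie in $(-1,1)^8\times W$. Thus $\mu'$ is admissible for small $s$ and $\delta$. Choosing $M$ large, then $s$ small, then $\delta$ small, makes $\mu'$ as close to $\mu$ as we wish.

**Step 2: passing to the limit.** Fix a complete metric for weak convergence on $[-1,1]^9$. Start from two needles of masses $1-\alpha$ and $\alpha$.

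By Step 1 and the openness of the trap condition, we can choose nested closed balls $\mathcal B_1\supset\mathcal B_2\supset\cdots$ with admissible centres and positive radii tending to zero, and widths $p_*\le p_1<p_2<\cdots$, such that every law in $\mathcal B_k$ has a trap at width $p_k$.

The centres converge to a law that lies in every $\mathcal B_k$. It is supported on $[-1,1]^8\times\overline W$, where $Y=\pm1$. It has an $(\alpha,\varepsilon)$-valley at each width $p_k$. ∎

### A.4 Proof of Theorem 9

Take $Q=(-1,1)^2$, and let $Z$ be a $(d+2)\times(d+2)$ grid containing the origin. Put $p_0=\max(p_*,16|Z|+8)$. For $p\ge p_0$, take $F$ and $S$ as above.

Include each point of $S$ once in the sample. Fill the rest with as many groups as possible of $2^{D+1}$ points, each group containing $\binom{D+1}{k}$ copies of $(0,y_k)$ for every $k$. Place the fewer than $2^{D+1}$ remaining points at a point of $S$.

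Each group is a needle of mass $2^{D+1}/N$. The other points have total mass at most $(11p+\dim\mathcal P+2^{D+1})/N$. If $N\ge Cp$ with $C$ large, the groups can therefore be divided between $\nu_1$ and $\nu_0$ so that the empirical measure is admissible.

Lemma 11 with $e=e_1$ gives a sample with a trap at width $p$. By openness, all sufficiently close samples also have one, and their labels are the same. ∎

## Appendix B. Proof of Theorem 6

Let $B$ be an open ball on which the density $f_X$ is bounded below. Choose $\ell_0,\dots,\ell_p$ with pairwise non-parallel gradients and $\ell_i(B)\supseteq I_0$. Let $\theta^0$ represent $F=\sum_{i=1}^p\sigma(\ell_i)$, and fix a slice $\Sigma$ through it.

**Step 1.** For $\psi\in C_c^\infty(B)$, the map $\ell\mapsto\int\psi\,\sigma(\ell)\,dx$ is smooth near $\ell_i$. To see this, write $\ell=\ell_i\circ T$ with
$$
Tx=x+(\ell-\ell_i)(x)\,\frac{\nabla\ell_i}{|\nabla\ell_i|^2},
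$$
and change variables, so that the dependence on $\ell$ falls on $\psi$ and the Jacobian. The differential of $\vartheta\mapsto\int\psi\,\Phi_\vartheta$ at $\theta^0$ is $v\mapsto\langle J_v,\psi\rangle$.

By Lemma 4 and the choice of the $N_i$, no non-zero $v$ tangent to $\Sigma$ makes $J_v$ a polynomial on $B$. So there are finitely many test functions, orthogonal to $\mathcal P$, whose integrals define an immersion of $\Sigma$ near $\theta^0$. Since $f_X$ is bounded below on $B$, the Cauchy–Schwarz inequality gives a $c_0>0$ such that
$$
\mathbb E\,|\Phi_\vartheta(X)+P(X)-F(X)|^2\ge c_0|\vartheta-\theta^0|^2 \tag{10}
$$
for all $P\in\mathcal P$ and all $\vartheta\in\Sigma$ near $\theta^0$.

**Step 2.** For $1\le i\le p$, choose $w_i$ with $\partial_{w_i}\ell_i=0$ and $\partial_{w_i}\ell_0=1$. Let
$$
\psi=\partial_{w_1}^{d+3}\cdots\partial_{w_p}^{d+3}\psi_0,\qquad\psi_0\in C_c^\infty(B).
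$$
No derivative of $\sigma$ vanishes identically on $I_0$, so we can choose $\psi_0$ with $\int\psi\,\sigma(\ell_0)=1$. The function $\psi$ is orthogonal to $\mathcal P$.

For $\ell$ near $\ell_i$, differentiating $\sigma(\ell)$ along $w_i$ is the same as differentiating it along $\nabla\ell_i$ and multiplying by $\partial_{w_i}\ell/\partial_{\nabla\ell_i}\ell=O(|\ell-\ell_i|)$. Integration by parts gives $\int\psi\,\sigma(\ell)=O(|\ell-\ell_i|^3)$. Hence, near $\theta^0$,
$$
\Big|\int\psi\,(\Phi_\vartheta+P)\Big|\le C_0|\vartheta-\theta^0|^3 . \tag{11}
$$

Put $Y=F(X)+\kappa\,\psi(X)/f_X(X)$, where the last term is bounded and is taken to be zero outside $B$. For every square-integrable predictor $g$,
$$
\mathbb E|g(X)-Y|^2-L(\theta^0)=\mathbb E|g(X)-F(X)|^2-2\kappa\int\psi g .
$$
Choose $\kappa>0$ so large that this is negative for $g=\sigma(\ell_0)$. Then $\inf L<L(\theta^0)$.

By (10) and (11), on a small closed ball $K\subset\Sigma$ around $\theta^0$ we have $\bar L\ge L(\theta^0)$, with strict inequality on $\partial K$. Lemma 5 with $\lambda=L(\theta^0)$ completes the proof. ∎

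## Appendix C. Proofs of Section 2

**Proof of Lemma 2.** Given $\theta$ and $\lambda>\inf L$, choose $\theta'$ with $L(\theta')<\lambda$ and $L(\theta')\le\mathbb EY^2$. Shrink $(\beta,u)$ to zero, move the hidden layer to that of $\theta'$, and then scale the output layer up to that of $\theta'$. By convexity in the output layer, the loss never exceeds $\max(L(\theta),\mathbb EY^2)$.

Theorem 8 of VBB is proved by the following construction. If the units span a space of dimension at most $p$ in $L^2(X)$, then a path along which the network function is constant reaches a hidden layer spanning that space. A segment in the output layer then descends to a global minimum. This segment can include $\beta$. For a polynomial of degree $k$, the dimension is at most $\binom{n+k}{k}$. ∎

**Proof of Lemma 3.** The spaces $\mathcal V((-R,R))$ decrease with $R$ and have intersection $\mathcal V$. They are finite-dimensional, so they stabilize. This gives $I_0$.

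Suppose that $(bz+c)\sigma'$ is a polynomial, with $(b,c)\ne0$. If $b=0$, then $\sigma$ is a polynomial. If $b\ne0$, then on the two sides of $z_0=-c/b$ we have
$$
\sigma=q+k\log|z-z_0|+k_\pm
$$
for one polynomial $q$ and constants $k,k_\pm$. Continuity forces $k=0$ and $k_+=k_-$, so again $\sigma$ is a polynomial.

Thus no non-zero element of $\mathcal V$ has $a=0$, and $\dim\mathcal V\le1$. Also $(1,0,0)\notin\mathcal V$.

If $\mathcal V=\mathbb R(1,b,c)$, the differential equation makes $\sigma$ smooth wherever $bz+c\ne0$, and the flow preserves this set. There the $t$-derivative of $e^t\sigma(\chi_tz)$ is $e^tP_\sigma(\chi_tz)$. This gives (1), which extends to all $z$ by continuity. ∎

**Proof of Lemma 4.** Let there be $q$ terms, and call the $i$-th one $J_i$. For $j\ne i$, choose $w_j$ with $\partial_{w_j}\ell_j=0$ and $\partial_{w_j}\ell_i=1$. The operator $\mathcal D=\prod_{j\ne i}\partial_{w_j}^2$ annihilates all other terms, so $\mathcal DJ_i$ is a polynomial on $O$.

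If $\partial_w\ell_i=0$, then
$$
\partial_w\mathcal DJ_i=(\partial_wh_i)\,\sigma^{(2q-1)}(\ell_i)
$$
is a polynomial, which forces $\partial_wh_i=0$. Hence $h_i=b_i\ell_i+c_i$, and $J_i=g(\ell_i)$ with $g=a_i\sigma+(b_iz+c_i)\sigma'$. Finally $\mathcal DJ_i=g^{(2q-2)}(\ell_i)$, so $g$ is a polynomial on $\ell_i(O)$. ∎

**Proof of Lemma 5.** It suffices to find a closed set $\Omega\supseteq K$ in $\Theta_p$ with the following property. Every $\theta\in\Omega$ satisfies $\Phi_\theta-\Phi_{\vartheta'}\in\mathcal P$ for some $\vartheta'\in K$, and one can take $\vartheta'\in\partial K$ when $\theta\in\partial\Omega$. Then $L>\lambda$ on $\partial\Omega$, so no path in $\{L\le\lambda\}$ leaves $\Omega$.

If $\mathcal V=\{0\}$, take $\Omega$ to be $K$ with $\beta$ left free.

Otherwise, for $(\beta,t,\vartheta')\in\mathbb R\times\mathbb R^p\times\Sigma$, let $\Psi(\beta,t,\vartheta')$ have output bias $\beta$ and units $(e^{t_i}u_i,\ \chi_{t_i}\circ\ell_i)$, where $(u_i,\ell_i)$ are the units of $\vartheta'$. By (1), this changes the network function by an element of $\mathcal P$.

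Let $\phi_i$ be the linear functional with kernel $N_i$ and $\phi_i(b\ell_i^0+c)=1$. Along the flow, the quantity $s=\phi_i(\ell-\ell_i^0)$ solves $\dot s=bs+1$. So $\chi_{-t}\circ\ell\in\ell_i^0+N_i$ exactly when $s=\int_0^te^{bt'}dt'$. This determines $t$ continuously for $s$ in an open interval. Hence $\Psi$ is a homeomorphism onto an open subset of $\Theta_p$.

Put $\Omega=\Psi(\mathbb R\times\mathbb R^p\times K)$. It remains to show that $\Omega$ is closed. Consider a convergent sequence in $\Omega$, and pass to a subsequence along which $\vartheta'$ converges in $K$. Since $u_i\ne0$ on $K$, each $e^{t_i}$ has a finite limit.

If this limit were zero, the $i$-th unit would tend to zero locally uniformly. The $i$-th unit of the limit of $\vartheta'$ would then be a limit of elements of $\mathcal P$, and so a polynomial. This is impossible, because its output weight is non-zero and its affine function is non-constant. So $t$ converges, and the limit lies in $\Omega$. ∎
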